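\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}

\title{Linear Regression over Networks:\\ A Pathwise Proof of the Convergence Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that train a common model over a network can save communication by reporting only the gradients that lower the cost by a prescribed amount. \citet{gatsis2021linear} established a convergence guarantee for this scheme, for linear regression with two independent agents. This paper gives a simpler proof, based on the observation that the agents who transmit are those with the best proposed updates. The proof needs neither independence nor symmetry, applies to any number of agents, and yields a sharper bound. We also correct an off-by-one index in the original statement, and show by example that the correction is necessary.
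\end{abstract}

\section{Introduction}

When sensors, vehicles or robots learn a shared model, their links to the server are often the scarce resource. Federated learning reduces the load on these links by compressing updates \citep{konecny2016federated} or by skipping some of them \citep{chen2018lag}. The question is then how much learning performance is lost.

One way to decide what to skip is to compare the decrease in cost that an update would produce with a threshold. \citet{gatsis2021adaptive} analyzed this rule for a single agent. The main result of \citet[Theorem~1]{gatsis2021linear} treats two agents that decide separately, and \citet{gatsis2021federated} adapts the analysis to reinforcement learning. The difficulty with two agents is that the weight given to each gradient depends on both gradients. The existing proof separates these effects using independence, symmetry between the agents, and a correlation inequality established in an appendix. We are not aware of a simpler proof in the literature.

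This paper rests on comparing the agents with each other before any expectation is taken. They all use the same threshold, so an agent that transmits has a better proposal than an agent that does not. Leaving out the silent agents can therefore only improve the average cost of the proposals, and \emph{the threshold causes a loss only when all agents are silent}. What remains is the standard computation for one step of stochastic gradient descent.

Section~\ref{sec:setup} recalls the regression task and the communication scheme. Section~\ref{sec:analysis} proves the guarantees and compares the argument with earlier ones. Section~\ref{sec:numerical} gives the example concerning the index in the original statement; the proofs do not depend on it.

\section{Problem Setup}\label{sec:setup}

We follow the model and notation of \citet{gatsis2021linear}. For a random pair $(x,y)\in\reals^n\times\reals$ with finite second moments, a server seeks a minimizer $w^*$ of
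\begin{equation}\label{eq:cost}
J(w)=\tfrac12\,\E(y-x^Tw)^2 .
\end{equation}
Put $\Sigma_x=\E xx^T/2$. Expanding the convex quadratic $J$ around $w^*$ gives
\begin{equation}\label{eq:quadratic}
J(w)-J(w^*)=(w-w^*)^T\Sigma_x(w-w^*),\qquad \nabla J(w)=2\Sigma_x(w-w^*).
\end{equation}
Throughout, the stepsize $\epsilon>0$ is such that
\begin{equation}\label{eq:rho}
\rho:=\max_j\big(1-\epsilon\lambda_j(\E xx^T)\big)^2<1,
\end{equation}
where $\lambda_j(\cdot)$ denotes the $j$th eigenvalue.

\subsection{Communication-efficient learning problem}

Fix initial weights $w_0$ and a threshold $\lambda>0$. At iteration $k$, each agent $i=1,\dots,m$ receives $w_k$ and computes a stochastic gradient $g_k^i$. We call $w_k-\epsilon g_k^i$ its \emph{proposal}. The set of agents that transmit is
\begin{equation}\label{eq:rule}
S_k=\big\{i:\ J(w_k-\epsilon g_k^i)\le J(w_k)-\lambda\big\},
\end{equation}
and $\alpha_k^i\in\{0,1\}$ is the indicator of $i\in S_k$. The server averages the proposals of these agents:
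\begin{equation}\label{eq:update}
w_{k+1}=\begin{cases}
\dfrac{1}{|S_k|}\displaystyle\sum_{i\in S_k}(w_k-\epsilon g_k^i)&\text{if }S_k\neq\emptyset,\\[3ex]
w_k&\text{if }S_k=\emptyset.
\end{cases}
\end{equation}

\begin{remark}[Scope of the setup]
For $m=2$, equations \eqref{eq:rule} and \eqref{eq:update} are exactly the scheme analyzed by \citet{gatsis2021linear}, who left larger networks to later work. As in that analysis, the rule uses the true cost $J$. The variant that estimates the gain from data is not covered.
\end{remark}

\section{Analysis of communication-efficient learning}\label{sec:analysis}

The main result bounds the effect of the threshold through the probability that nobody transmits.

\begin{thm}[Convergence]\label{thm:convergence}
Let the iterates follow \eqref{eq:rule} and \eqref{eq:update}. Assume that, given $w_k$, each $g_k^i$ has mean $\nabla J(w_k)$ and covariance $G$. Then for every $N\ge0$,
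\begin{equation}\label{eq:main}
\E J(w_N)\le\rho^NJ(w_0)+(1-\rho^N)\left[J(w^*)+\frac{\epsilon^2\Tr(\Sigma_xG)}{1-\rho}\right]
+\lambda\sum_{\ell=0}^{N-1}\rho^{N-1-\ell}\,\Prob(S_\ell=\emptyset).
\end{equation}
In particular, the bound holds with $\Prob(S_\ell=\emptyset)$ replaced by $p_\ell:=\frac1m\sum_{i=1}^m\E(1-\alpha_\ell^i)$.
\end{thm}

\begin{proof}
For every realization of the gradients,
\begin{equation}\label{eq:pathwise}
J(w_{k+1})\le\frac1m\sum_{i=1}^mJ(w_k-\epsilon g_k^i)+\lambda\,\mathbf 1\{S_k=\emptyset\}.
\end{equation}
Indeed, if $S_k=\emptyset$, then $J(w_{k+1})=J(w_k)<J(w_k-\epsilon g_k^i)+\lambda$ for every $i$. Otherwise,
\begin{equation}\label{eq:averages}
J(w_{k+1})\le\frac1{|S_k|}\sum_{i\in S_k}J(w_k-\epsilon g_k^i)\le\frac1m\sum_{i=1}^mJ(w_k-\epsilon g_k^i).
\end{equation}
The first inequality is convexity. The second holds because, by \eqref{eq:rule}, each term with $i\notin S_k$ is larger than every term with $i\in S_k$.

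Now let $e_k=w_k-w^*$. Given $w_k$, the vector $w_k-\epsilon g_k^i-w^*$ has mean $(I-2\epsilon\Sigma_x)e_k$ and covariance $\epsilon^2G$. Hence \eqref{eq:quadratic} gives
\begin{align}
\E\big[J(w_k-\epsilon g_k^i)\mid w_k\big]-J(w^*)
&=e_k^T(I-2\epsilon\Sigma_x)\Sigma_x(I-2\epsilon\Sigma_x)e_k+\epsilon^2\Tr(\Sigma_xG)\notag\\
&\le\rho\,\big[J(w_k)-J(w^*)\big]+\epsilon^2\Tr(\Sigma_xG),\label{eq:sgd}
\end{align}
where the inequality follows from \eqref{eq:rho} on diagonalizing $\Sigma_x$. Taking expectations in \eqref{eq:pathwise}, we obtain
\begin{equation}\label{eq:recursion}
\E J(w_{k+1})-J(w^*)\le\rho\,\big[\E J(w_k)-J(w^*)\big]+\epsilon^2\Tr(\Sigma_xG)+\lambda\,\Prob(S_k=\emptyset).
\end{equation}
Applying this for $k=0,\dots,N-1$ proves \eqref{eq:main}. The last assertion follows from $\mathbf 1\{S_\ell=\emptyset\}\le1-\alpha_\ell^i$ for every $i$.
\end{proof}

For $m=2$, the last assertion is Theorem~1 of \citet{gatsis2021linear}, with its summation index corrected as in Remark~\ref{rem:index}. The constants are the same, and the independence hypothesis has been dropped. The bound \eqref{eq:main} is also sharper. If, given $w_\ell$, the agents are silent independently with probability $p$ each, the penalty for that iteration is $\lambda p^m$ instead of $\lambda p$. Bounding the probabilities by one recovers the asymptotic guarantee of that paper,
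\begin{equation}
\limsup_{N\to\infty}\E J(w_N)\le J(w^*)+\frac{\lambda+\epsilon^2\Tr(\Sigma_xG)}{1-\rho}.
\end{equation}
The covariance enters only through the trace in \eqref{eq:sgd}, so all of this remains true if the conditional covariances are merely bounded by $G$ in the semidefinite order.

\begin{remark}[The summation index]\label{rem:index}
In \citet{gatsis2021linear}, the last term of the bound on $\E J(w_N)$ is printed as $\lambda\sum_{\ell=0}^{N}\rho^{N-\ell}p_\ell$. The proof there ends by iterating \eqref{eq:recursion} with $p_k$ in place of $\Prob(S_k=\emptyset)$. What it establishes is therefore the bound with $\lambda\sum_{\ell=0}^{N-1}\rho^{N-1-\ell}p_\ell$, as in Theorem~\ref{thm:convergence}. The printed sum is the one belonging to $w_{N+1}$, and Section~\ref{sec:numerical} shows that the inequality can fail if it is read literally.
\end{remark}

The companion bound on communication \citep[Theorem~2]{gatsis2021linear} extends to $m$ agents by its original argument, which we include for completeness.

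\begin{thm}[Communication guarantee]
For every realization of the gradients, the scheme \eqref{eq:rule}--\eqref{eq:update} satisfies
\begin{equation}
\sum_{k=0}^\infty\max_i\alpha_k^i\le\frac{J(w_0)-J(w^*)}{\lambda}.
\end{equation}
\end{thm}

\begin{proof}
When $S_k\ne\emptyset$, the first inequality in \eqref{eq:averages} and the rule \eqref{eq:rule} show that the cost drops by at least $\lambda$. At all other iterations it is unchanged, and it never falls below $J(w^*)$.
\end{proof}

\begin{remark}[Other approaches in the literature]
The proof in \citet{gatsis2021linear} expands $J(w_{k+1})$ over the four transmission patterns, regroups the terms, and applies a single-agent bound to each group. This leaves products of transmission indicators and proposal costs. Products that involve both agents are handled by independence and symmetry. Those that involve one agent require the inequality
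\[
\E\big[\alpha_k^iJ(w_k-\epsilon g_k^i)\mid w_k\big]\le\E\big[\alpha_k^i\mid w_k\big]\;\E\big[J(w_k-\epsilon g_k^i)\mid w_k\big],
\]
a case of Chebyshev's association inequality, proved in the appendix of that paper. Inequality \eqref{eq:pathwise} replaces all of these steps. Both proofs use the fact that a threshold selects low values. Here the fact is applied across the agents for a fixed realization, so the products never arise. For two agents it amounts to $\min\{a,b\}\le(a+b)/2$.

The single-agent bound $J(w_{k+1})\le J(w_k-\epsilon g_k)+\lambda$, which \eqref{eq:pathwise} extends, is from \citet{gatsis2021adaptive}. The standard estimate \eqref{eq:sgd} and the final iteration are used in both of those papers, and we claim no novelty for them. Comparing selected updates with the others through their ranking also underlies the fault-tolerant method of \citet{xie2019zeno}, in which a server receives all gradients and averages a fixed number of those with the best descent scores.
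\end{remark}

\section{Numerical example}\label{sec:numerical}

The following exact computation shows that the correction in Remark~\ref{rem:index} is needed. Take $m=n=2$, $y=0$ and $\E xx^T=\operatorname{diag}(6,8)$. Then $J(u,v)=3u^2+4v^2$ and $J(w^*)=0$. Choose $\epsilon=1/8$, so that $\rho=1/16$, and set $w_0=(100,0)$ and $\lambda=1200$. Let
\[
g_k^i=\nabla J(w_k)-8s_k^i\,(1,82),
\]
where the $s_k^i$ are independent uniform signs. The noise is centered and i.i.d.\ across agents and iterations. Thus the gradients satisfy the independence, mean and covariance hypotheses of the original theorem, with $\epsilon^2\Tr(\Sigma_xG)=3+4\cdot82^2=26899$. From a point $(u,v)$, an agent with sign $s$ proposes $(u/4+s,\,82s)$.

At iteration $0$ the cost is $30000$, so a proposal is sent if its cost is at most $28800$. The possible proposals are $(24,-82)$ and $(26,82)$, with costs $28624$ and $28924$, and only the first is sent. Hence $p_0=1/2$, and $w_1$ equals $(24,-82)$ with probability $3/4$ and $w_0$ otherwise. This gives
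\[
\E J(w_1)=\tfrac34\cdot28624+\tfrac14\cdot30000=28968 .
\]
From $(24,-82)$ the possible proposals are $(5,-82)$ and $(7,82)$. They lower the cost by $1653$ and $1581$, so both are sent. An agent can therefore be silent at iteration $1$ only if $w_1=w_0$, and $p_1=\frac14\cdot\frac12=\frac18$. For $N=1$ the printed bound equals
\[
\frac{30000}{16}+26899+1200\left(\frac1{16}\cdot\frac12+\frac18\right)=28961.5<\E J(w_1).
\]
In comparison, \eqref{eq:main} gives the valid bound $1875+26899+1200/4=29074$.

\section{Concluding remarks}

The convergence guarantee for gain-based communication follows from a deterministic comparison of two averages and the usual estimate for one stochastic gradient step. The comparison \eqref{eq:pathwise} uses only the convexity of $J$ and a threshold common to all agents. The same proof therefore applies to any convex learning task for which an estimate of the form \eqref{eq:sgd} is available.

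\end{document}
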